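# ON THE POSSIBLE LIMITS OF THE SPLITTING-RELAXED PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's splitting-relaxed projection method converges weakly to a solution of the split feasibility problem, but the solution it selects depends on the functions that describe the constraints. We study the closure $\Lambda$ of the set of all limits that can occur for a given solution set $S$ and initial guess $x_0$. If $S$ has width zero, then $\Lambda$ consists of all solutions permitted by the Fejér inequality. If $S$ contains a ball of radius $r$ whose center is within $\sqrt2\,r$ of $x_0$, then $\Lambda$ is the closure of the set of solutions reached by Fejér monotone arcs. The constant $\sqrt2$ is optimal when the line search parameter $\theta$ is less than $1/2$. If the ball also passes through $P_Sx_0$, every limit is within $\frac{2\sqrt2}{3}r^{-1/2}\operatorname{dist}(x_0,S)^{3/2}$ of that point, and this constant is sharp. For a smooth convex body of positive curvature in $\mathbb R^N$ and any $x_0$ outside it, we determine the solutions reached by Fejér monotone arcs exactly. They are obtained by winding tangent segments onto geodesics of the boundary.

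**Key Words and Phrases:** Split feasibility problem, relaxed projection, splitting method, Fejér monotonicity, involute.

**2020 Mathematics Subject Classification:** 47J25, 52A20, 65J15, 90C25.

## 1. Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ with

$$x\in C=\{c\le 0\}\quad\text{and}\quad Ax\in Q=\{q\le0\}, \tag{1.1}$$

where we take the two sets to be given by convex functions $c$ and $q$. The solution set $S$ is always assumed nonempty. Byrne's CQ algorithm [4] requires the projections onto $C$ and $Q$. Yang [16] replaced these sets by half-spaces obtained by linearizing $c$ and $q$, and Qu and Xiu [13] added a line search that makes knowledge of $\|A\|$ unnecessary. Wang [15] combined both devices with Tseng's splitting [14] and proved that the resulting iterates converge weakly to

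$$x^*=\lim_{n\to\infty}P_Sx_n .$$

This formula identifies the limit only after the whole sequence is known. Moreover, the iteration uses the functions $c$ and $q$, so two descriptions of the same sets can lead to different solutions. We therefore ask: *given $S$ and $x_0$, which solutions can the method select?* Denote by $\Lambda$ the closure of the set of possible limits, and put $p=P_Sx_0$ and $d=\|x_0-p\|$.

The standard information comes from Fejér monotonicity (see [1] and [2, Chapter 5]). It gives

$$\Lambda\subseteq F:=\{y\in S:\ \|y-z\|\le\|x_0-z\|\ \ \forall z\in S\}. \tag{1.2}$$

In particular $\|x^*-p\|\le d$, and $x^*=p$ when $S$ is affine. Lemaire [7] discussed the selection problem for fixed point iterations. More recent work gives rates of convergence for CQ-type methods [5] and describes the directions from which a Fejér monotone sequence approaches its limit [3].

The results closest to ours concern curves. Building on Manselli and Pucci [9], Longinetti, Manselli and Venturi [8] showed that plane steepest descent curves outside a convex body are confined to regions bounded by involutes of its boundary. In space, the involute of a geodesic on a convex surface recedes from every point of the surface. This observation of Milka is recorded in [12].

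In this paper we work in arbitrary dimension, with iterates that need not be a descent sequence for any of the given functions. We first show that equality holds in (1.2) when $S$ has width zero (Theorem 3.4). Next, suppose that $S$ contains a ball of radius $r$ through $p$ and that $d\le(\sqrt2-1)r$. Then

$$\|x^*-p\|\le\frac{2\sqrt2}{3}\,\frac{d^{3/2}}{\sqrt r} \tag{1.3}$$

for every description of $S$, with a sharp constant (Corollary 3.8). If $S$ is in addition a smooth convex body of positive curvature in $\mathbb R^N$, then

$$\Lambda=\{\exp_z(\pi(z)-z):\ z\in\partial S\text{ is visible from }x_0\}. \tag{1.4}$$

Here $\exp$ is the exponential map of $\partial S$, and $\pi(z)$ is the point where the tangent hyperplane at $z$ meets $[p,x_0]$. Milka's observation shows that the points on the right can be reached by Fejér monotone arcs. Our main result, Theorem 4.1, shows that no other solutions can. As $d\to0$, the set (1.4) is asymptotically an ellipsoid determined by the curvature at $p$.

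Theorem 4.1 needs no bound on $d$, and so it describes the possible limits of successive projections onto convex supersets of $S$ from any initial guess. The bound on $d$ enters when we pass to Wang's method. Indeed, the splitting step can lead to a solution that no product of such projections approaches (Example 3.9).

## 2. Preliminaries

Throughout, $S\subseteq\mathcal H$ is nonempty, closed and convex, and $x_0\notin S$. We write $B(o,r)$ for a closed ball. For $x\in\mathcal H$ consider the convex cone

$$V(x)=\{v\in\mathcal H:\ \langle v,z-x\rangle\le0\ \ \forall z\in S\}.$$

If a closed half-space contains $S$ and does not have $x$ in its interior, then its outer normals belong to $V(x)$.

An *arc* is a Lipschitz map $x:[0,T]\to\mathcal H$. It is a *Fejér arc* if $\|x(t)-z\|$ is nonincreasing for every $z\in S$, or equivalently if

$$-\dot x(t)\in V(x(t))\quad\text{for almost every }t.$$

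Such an arc is constant once it has met $S$. The segment from $x$ to $x'$ is a Fejér arc whenever $x-x'\in V(x')$. This is the case if $x'=P_Kx$ for a closed convex set $K\supseteq S$.

A point is *accessible* if it lies on a Fejér arc starting at $x_0$. No interior point of $S$ is accessible. We denote by $\Gamma$ the closure of the set of accessible points of $S$.

The first lemma is a form of the error estimate for Moreau's catching-up scheme [10].

**Lemma 2.1.** *Let $x:[0,T]\to\mathcal H$ be $1$-Lipschitz, let $\eta\ge0$, and let $K(t)\ni x(t)$ be closed convex sets such that*

(a) *$\operatorname{dist}(u,K(t))\le t-s$ whenever $s\le t$ and $u\in K(s)$;*

(b) *for almost every $t$, $\langle\dot x(t),x(t)-z\rangle\le\eta$ for all $z\in K(t)$.*

*Put $t_j=jT/m$, $u_0=x(0)$ and $u_j=P_{K(t_j)}u_{j-1}$ for $1\le j\le m$. Then*

$$\|u_m-x(T)\|^2\le2\eta T+2T^2/m .$$

*Proof.* For $t\in[t_{j-1},t_j]$ take $z=P_{K(t)}u_{j-1}$ in (b). By (a) we get $\langle\dot x(t),x(t)-u_{j-1}\rangle\le\eta+T/m$. Since $x(t_j)\in K(t_j)$, integration gives

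$$\|u_j-x(t_j)\|^2\le\|u_{j-1}-x(t_j)\|^2\le\|u_{j-1}-x(t_{j-1})\|^2+2\Big(\eta+\frac Tm\Big)\frac Tm .$$

It remains to sum over $j$. □

When $\operatorname{int}S\ne\emptyset$, let $\rho(x,z)$ be the infimum of the lengths of arcs from $x$ to $z$ that avoid $\operatorname{int}S$. Applying $P_S$ to these arcs shows that on $\partial S$ this is the intrinsic distance of $\partial S$.

**Lemma 2.2.** (i) *$\Gamma$ is the closure of the set of points $P_SP_{K_m}\cdots P_{K_1}x_0$, where $m\ge0$ and the $K_j$ are closed convex sets containing $S$.*

(ii) *If $\operatorname{int}S\neq\emptyset$, then $\Gamma\subseteq\partial S$, and $\rho(y,z)\le\rho(x_0,z)$ for all $y\in\Gamma$ and $z\in\partial S$.*

*Proof.* (i) Each of these points is the end of a polygonal Fejér arc. Conversely, parametrize a Fejér arc from $x_0$ to a point of $S$ by length. Then apply Lemma 2.1 with $\eta=0$ and $K(t)=\overline{\operatorname{conv}}(S\cup\{x(t)\})$. Condition (a) holds because $\{u:\operatorname{dist}(u,K(t))\le t-s\}$ is a closed convex set containing $S$ and $x(s)$.

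(ii) The inclusion was noted above. If $K\supseteq S$, then $P_K$ is nonexpansive, fixes $z$, and maps $\mathcal H\setminus\operatorname{int}S$ into itself. Hence the inequality holds for the points in (i). Radial projection onto $\partial S$ from an interior point is Lipschitz near each $y\in\partial S$. Thus $\rho(y',y)\to0$ as $y'\to y$ in $\partial S$, and the inequality passes to the closure. □

We shall use the involute function $\operatorname{inv}\alpha=\tan\alpha-\alpha$. Part (i) of the next lemma is classical; see [11] and [2, Proposition 5.10].

**Lemma 2.3.** *Let $B(o,r)\subseteq S$ with $r>0$. For accessible $x$ put $\alpha(x)=\arccos(r/\|x-o\|)$, and let $\varphi(x)$ be the angle between $x-o$ and $x_0-o$. Write $\alpha_0=\alpha(x_0)$.*

(i) *Every Fejér arc starting at $x_0$ has length at most $(\|x_0-o\|^2-r^2)/(2r)$.*

(ii) *Every accessible $x$ satisfies $\varphi(x)+\operatorname{inv}\alpha(x)\le\operatorname{inv}\alpha_0$.*

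(iii) *If $\|x_0-o\|\le\sqrt2\,r$ and $x,x'$ are accessible, then $\langle v,v'\rangle\ge0$ for all $v\in V(x)$ and $v'\in V(x')$.*

*Proof.* Every $v\in V(x)$ satisfies

$$r\|v\|\le\langle v,x-o\rangle. \tag{2.1}$$

Along a Fejér arc write $x-o=R\omega$ with $\|\omega\|=1$ and $R\ge r$. Then (2.1) gives $r\|\dot x\|\le-R\dot R$, which proves (i). Since $\|\dot x\|^2=\dot R^2+R^2\|\dot\omega\|^2$, it also gives

$$\|\dot\omega\|\le-\frac{\dot R}{R}\tan\alpha(x)=-\frac{d}{dt}\operatorname{inv}\alpha(x),$$

and (ii) follows by integration.

In (iii) we have $\alpha(x)\le\alpha_0\le\pi/4$. By (2.1), a nonzero $v\in V(x)$ makes an angle at most $\alpha(x)$ with $x-o$. By (ii), its angle with $x_0-o$ is therefore at most

$$\alpha(x)-\operatorname{inv}\alpha(x)+\operatorname{inv}\alpha_0\le\alpha_0\le\pi/4,$$

because $\alpha-\operatorname{inv}\alpha$ increases on $[0,\pi/4]$. The same holds for $v'$, whence $\langle v,v'\rangle\geq 0$. □

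**Remark 2.4.** Suppose that $\operatorname{int}S\ne\emptyset$ and that each term of a sequence $x_0,x_1,\dots$ is joined to the next by a Fejér arc. By Lemma 2.3(i) the total length is finite. Hence the sequence converges in norm, and its limit is accessible. In view of Lemma 2.2(i), $\Gamma$ is then the closure of the set of limits in $S$ of successive projections onto closed convex supersets of $S$.

## 3. Limits of the relaxed projection method

Fix $\sigma>0$ and $\beta,\theta\in(0,1)$. A *description* of $S$ is a problem (1.1) with solution set $S$, in which $c:\mathcal H\to\mathbb R$ and $q:\mathcal K\to\mathbb R$ are convex, with subdifferentials that are nonempty and bounded on bounded sets.

**Algorithm 3.1** (Wang [15]). Given $x_n$, choose $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$, and form

$$C_n=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y: q(Ax_n)+\langle\zeta_n,y-Ax_n\rangle\le0\}.$$

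With $f_n=A^*(I-P_{Q_n})A$, compute

$$\left[\begin{array}{l}y_n=P_{C_n}(x_n-\tau_nf_n(x_n)),\\ x_{n+1}=P_{C_n}\big(y_n-\tau_n(f_n(y_n)-f_n(x_n))\big).\end{array}\right. \tag{3.1}$$

Here $\tau_n$ is the first of the numbers $\sigma,\sigma\beta,\sigma\beta^2,\dots$ for which the corresponding $y_n$ satisfies

$$\tau_n\|f_n(x_n)-f_n(y_n)\|\le\sqrt{1-\theta}\,\|x_n-y_n\|. \tag{3.2}$$

If some $x_n$ lies in $S$, the sequence is constant from then on.

**Lemma 3.2** (Wang [15, Theorem 3.4 and its proof]). *For every description of $S$, the sequence $(x_n)$ is Fejér monotone with respect to $S$ and converges weakly to a point of $S$.*

We define $\Lambda$ as the norm closure of the set of these limits, taken over all descriptions of $S$ and all choices of subgradients. The inclusion (1.2) follows from the weak lower semicontinuity of the norm. The next lemma produces points of $\Lambda$.

**Lemma 3.3.** *Let $x:[0,T]\to\mathcal H$ be a $1$-Lipschitz arc from $x_0$ to $y\in S$, and let $\eta\geq 0$. Suppose that for almost every $t$,*

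$$\langle\dot x(t),x(t)-z\rangle\le\eta\qquad\forall z\in S\cup x([t,T]). \tag{3.3}$$

*Then $\operatorname{dist}(y,\Lambda)^2\le2\eta T$.*

*Proof.* The sets $K(t)=\overline{\operatorname{conv}}(S\cup x([t,T]))$ satisfy the hypotheses of Lemma 2.1. It is thus enough to show that the point $u_m$ of that lemma belongs to $\Lambda$ for every $m$.

Write $K_j=K(t_j)$, so that $K_1\supseteq\dots\supseteq K_m=S$. Choose positive numbers $\lambda_m,\dots,\lambda_1$, in this order, so that

$$\lambda_j\operatorname{dist}(u_{j-1},K_j)>\lambda_i\operatorname{dist}(u_{j-1},K_i)\quad\text{whenever } i>j\text{ and }u_{j-1}\notin K_j .$$

Take any $A$, and put

$$c=\max_{1\le j\le m}\lambda_j\operatorname{dist}(\cdot,K_j),\qquad q\equiv-1 .$$

Since $c$ is convex and Lipschitz, this is a description of $S$. Here $f_n=0$, so $x_{n+1}=P_{C_n}x_n$.

Suppose that $x_n=u_{j-1}\notin K_j$. As $u_{j-1}\in K_i$ for $i<j$, the function $c$ equals $\lambda_j\operatorname{dist}(\cdot,K_j)$ near $x_n$. Its only subgradient at $x_n$ is $\lambda_j(u_{j-1}-u_j)/\|u_{j-1}-u_j\|$, and therefore $x_{n+1}=u_j$. The algorithm thus runs through $u_0,\dots,u_m$, omitting repetitions, and stays at $u_m$. □

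We say that $S$ has *width zero* if

$$\inf_{\|e\|=1}\ \sup_{z,z'\in S}\langle e,z-z'\rangle=0 .$$

In finite dimensions this means that $\operatorname{int}S=\emptyset$. Infinite-dimensional examples include subsets of closed hyperplanes, compact sets, the $\ell^1$ ball in $\ell^2$, and the set $\{0\le x\le1\}$ in $L^2[0,1]$.

**Theorem 3.4.** *If $S$ has width zero, then $\Lambda=F$.*

*Proof.* Let $y\in F$, and translate so that $y=0$. Then

$$2\langle x_0,z\rangle\le\|x_0\|^2\qquad\forall z\in S. \tag{3.4}$$

Given $\varepsilon>0$, choose a unit vector $e$ with $\langle e,x_0\rangle\ge0$ and $|\langle e,z\rangle|\le\varepsilon$ for all $z\in S$. If $x_0$ is a multiple of $e$, the segment from $x_0$ to $0$ satisfies (3.3) with $\eta=\varepsilon$.

Otherwise there are a unit vector $b\perp e$, a number $R>0$ and an angle $\phi_0\in(0,\pi]$ such that $x_0=g(\phi_0)$, where

$$g(\phi)=R(1-\cos\phi)\,b+R\sin\phi\; e .$$

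Since $\|x_0\|=2R\sin(\phi_0/2)$, inequality (3.4) yields

$$\sin(\phi_0/2)\,(\langle b,z\rangle-R)\le\varepsilon\qquad\forall z\in S.$$

For $0\le\phi\le\phi_0$ we have $0\le\sin\phi\le2\sin(\phi_0/2)$. Hence, for $z\in S$,

$$R^{-1}\langle g'(\phi),z-g(\phi)\rangle=\sin\phi\,(\langle b,z\rangle-R)+\cos\phi\,\langle e,z\rangle\le3\varepsilon .$$

For $0\le\phi'\le\phi$ we also have

$$R^{-1}\langle g'(\phi),g(\phi')-g(\phi)\rangle=-R\sin(\phi-\phi')\le0 .$$

So this circular arc, traversed from $x_0$ to $0$ with unit speed, satisfies (3.3) with $\eta=3\varepsilon$. Its length is $R\phi_0\le\pi\|x_0\|/2$.

In both cases Lemma 3.3 gives $\operatorname{dist}(y,\Lambda)^2\le3\pi\varepsilon\|x_0\|$. Letting $\varepsilon\to0$, we get $y\in\Lambda$. □

**Remark 3.5.** For $S=[0,\infty)\times\{0\}\subset\mathbb R^2$ and $x_0=(-d,0)$, Theorem 3.4 gives $\Lambda=[0,d]\times\{0\}$. Thus neither $\|x^*-p\|\le d$ nor $\|x^*-x_0\|\le2d$ can be improved for general $S$.

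We turn to solution sets with interior points, under the condition

$$B(o,r)\subseteq S\quad\text{and}\quad\|x_0-o\|\le\sqrt2\,r\qquad\text{for some }o\in\mathcal H,\ r>0. \tag{3.5}$$

The difficulty is that (3.2) may accept steps much longer than $1/\|A\|^2$.

**Lemma 3.6.** *Assume that (3.5) holds or that $\sigma\|A\|^2\le1$. If $x_n$ is accessible, then it is joined to $x_{n+1}$ by a Fejér arc.*

*Proof.* Write $x,y,x^+$ for $x_n,y_n,x_{n+1}$, and put $w=y-\tau_n(f_n(y)-f_n(x))$, so that $x^+=P_{C_n}w$. If $f_n(x)=f_n(y)=0$, then $x^+=P_{C_n}x$ and we are done. We exclude this case from now on.

Then $A^*\zeta_n\ne0$, and $D=A^{-1}(Q_n)$ is a half-space containing $S$. Let $v$ be its outer unit normal, and put $\delta(\cdot)=\operatorname{dist}(\cdot,D)$. The formula for $P_{Q_n}$ gives

$$\tau_nf_n(\cdot)=t\,\delta(\cdot)\,v,\qquad t=\tau_n\frac{\|A^*\zeta_n\|^2}{\|\zeta_n\|^2}\le\sigma\|A\|^2 .$$

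With $a=t(\delta(x)-\delta(y))$ we therefore have

$$y=x-t\delta(x)v-u,\qquad w=y+av=x-t\delta(y)v-u,$$

where $u$ is an outer normal of $C_n$ at $y$, possibly zero. Both $u$ and $\delta(y)v$ belong to $V(y)$, and (3.2) reads

$$|a|\le\sqrt{1-\theta}\,\|x-y\|. \tag{3.6}$$

*Case 1: $t\le1$.* Since $I-P_D$ is firmly nonexpansive, $\langle x-y,av\rangle\ge a^2/t$. Also $x-w\in V(y)$. For $z\in S$ it follows that

$$\langle x-w,w-z\rangle=\langle x-w,y-z\rangle+\langle x-y,av\rangle-a^2\ge0 .$$

Hence the segments from $x$ to $w$ and from $w$ to $x^+$ are Fejér arcs.

*Case 2: $t>1$.* Now (3.5) must hold. If $u=0$, then $\delta(y)=0$ and $a=\|x-y\|>0$, contrary to (3.6). So $u\ne0$ and $y\in\partial C_n$.

We claim that $\langle u,v\rangle\ge0$. If $\delta(y)>0$, then $u$, $v$ and $x-y$ belong to $V(y)$. Thus $y$ is accessible, and Lemma 2.3(iii) applies. If $\delta(y)=0$, then $\delta(x)>0$, and (3.6) gives $t\delta(x)<\|x-y\|$. Since $P_{C_n}$ is nonexpansive, this forces $x\notin C_n$. Then $u,v\in V(x)$, and Lemma 2.3(iii) applies again.

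By the claim, $\langle v,x-y\rangle\ge0$, so $a\ge0$. Consequently

$$x^+=w-\kappa u\in\partial C_n,\qquad\kappa=a\langle u,v\rangle/\|u\|^2\ge0,$$

and

$$\langle v,x^+-y\rangle=a\big(1-\langle u,v\rangle^2/\|u\|^2\big)\ge0 .$$

It follows that $u$ and $\delta(y)v$ belong to $V(x^+)$. So does $x-x^+=t\delta(y)v+(1+\kappa)u$, and the segment from $x$ to $x^+$ is a Fejér arc. □

**Theorem 3.7.** *If (3.5) holds, then $\Lambda=\Gamma$. If only $\operatorname{int}S\ne\emptyset$ is assumed, the limit of Algorithm 3.1 still lies in $\Gamma$ whenever $\sigma\|A\|^2\le1$.*

*Proof.* In either situation, Lemma 3.6 and induction show that Remark 2.4 applies to $(x_n)$. The limit is therefore accessible, and by Lemma 3.2 it lies in $S$.

Conversely, assume (3.5), and let $x(\cdot)$ be a Fejér arc of unit speed from $x_0$ to $y\in S$. By Lemma 2.3(iii), $\langle\dot x(t),\dot x(s)\rangle\ge0$ for almost all $s$ and $t$. Integration gives $\langle\dot x(t),x(t)-x(s)\rangle\le0$ for $s\ge t$. Thus (3.3) holds with $\eta=0$, and $y\in\Lambda$. □

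**Corollary 3.8.** *Suppose that $p\in B(o,r)\subseteq S$ and $d\le(\sqrt2-1)r$. Put $\vartheta=\operatorname{inv}\big(\arccos\frac r{r+d}\big)$. Then every $y\in\Lambda$ satisfies*

$$\|y-p\|\le r\tan\vartheta\le\frac{2\sqrt2}3\,\frac{d^{3/2}}{\sqrt r}.$$

*If moreover $S=B(o,r)$ and $\dim\mathcal H\ge2$, then $\Lambda$ is the cap of $\partial S$ with center $p$ and angular radius $\vartheta$. In particular, the constant $2\sqrt2/3$ cannot be decreased.*

*Proof.* The point $p$ is also the projection of $x_0$ onto the ball. Hence $p\in[o,x_0]$ and $\|x_0-o\|=r+d$, so (3.5) holds. By Theorem 3.7 we may assume that $y$ is accessible.

Put $R=\|y-o\|\ge r$ and $\varphi=\varphi(y)$. Lemma 2.3(ii) gives $\varphi\le\vartheta$, and $\langle x_0-p,y-p\rangle\le0$ gives $R\le r/\cos\varphi$. Hence

$$\|y-p\|^2=R^2-2Rr\cos\varphi+r^2\le r^2\tan^2\varphi\le r^2\tan^2\vartheta .$$

Now regard $\vartheta$ as a function of $s=d/r$. Since $\cos\alpha_0=1/(1+s)$,

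$$\frac{d\vartheta}{ds}=\sin\alpha_0\le\sqrt{2s\cos\alpha_0}.$$

As $\alpha_0\le\pi/4$, we have $\vartheta\le\alpha_0/2$, so $\cos^2\vartheta\ge(1+\cos\alpha_0)/2\ge\sqrt{\cos\alpha_0}$. Thus $\frac d{ds}\tan\vartheta\le\sqrt{2s}$, and integration proves the second inequality.

Finally let $S=B(o,r)$, so that (2.1) characterizes $V(x)$. We have just seen that $\Lambda$ lies in the cap. Given $y$ in the cap, at angle $\varphi$ from $p$, choose $\alpha_1\le\alpha_0$ with $\operatorname{inv}\alpha_1=\varphi$. Move from $x_0$ towards $p$ until $\alpha(x)=\alpha_1$. Then, in a plane through $o,x_0,y$, follow the curve with polar coordinates $(r/\cos\alpha,\ \varphi-\operatorname{inv}\alpha)$ as $\alpha$ decreases to $0$. Along this curve, $v=-\dot x$ gives equality in (2.1). Hence $y\in\Gamma=\Lambda$.

The rim of the cap is at distance $2r\sin(\vartheta/2)$ from $p$, and this is asymptotic to $\frac{2\sqrt2}3d^{3/2}r^{-1/2}$ as $d\to0$. □

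**Example 3.9.** *If $\theta<1/2$, the first assertion of Theorem 3.7 fails when $\sqrt2$ is replaced in (3.5) by any larger number.*

Fix $a$ with $1<a<\sqrt{(1-\theta)/\theta}$. For small $\varepsilon>0$ put $s=\sin\varepsilon$, $k=\cos\varepsilon$, $h=(s+s^2)/k$ and $v=(-s,k)$. In $\mathbb R^2$ take

$$c(x)=\langle(1,0),x\rangle,\qquad q(y)=\langle v,y\rangle,\qquad A=\sqrt{a/(\sigma s^2)}\;I,\qquad x_0=(1,h).$$

Then $C_n=C$ and $D=Q$ for all $n$. The set $S$ is the sector of angle $\pi/2-\varepsilon$ spanned by $(0,-1)$ and $b=(-k,-s)$. For discs tangent to both sides, $\|x_0-o\|/r$ tends to $1/\sin(\pi/4-\varepsilon/2)$ as $r\to\infty$. This is arbitrarily close to $\sqrt2$ when $\varepsilon$ is small.

We have $\sigma f_0(x_0)=av$, so the first trial point is $y_0=(0,h-ak)\in D$. It is accepted, since $a^2\le(1-\theta)(1+a^2k^2)$ for small $\varepsilon$. Hence

$$x_1=(-as,h),\qquad P_Dx_1=s(ak-h)\,b\in S .$$

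Let $x\notin D$ lie on the segment $[x_1,P_Dx_1]\subset C$, and use the notation of Lemma 3.6. A trial step with $t\ge1$ gives $y\in D$ and $\|x-y\|\le t\delta(x)$, so it is rejected. A step with $t<1$ gives $x^+=x-t(1-t)\delta(x)v$, which is again on the segment. Therefore $x^*=P_Dx_1$, and $\|x^*\|=s(ak-h)>h$ for small $\varepsilon$.

For $z=(0,-R)$ we have

$$\rho(x^*,z)=\|x^*\|+R,\qquad \rho(x_0,z)=\sqrt{1+(h+R)^2}.$$

The first number is the larger one when $R$ is large. By Lemma 2.2(ii), $x^*\notin\Gamma$.

## 4. Smooth solution sets

In this section $\mathcal H=\mathbb R^N$ with $N\ge2$, and $S$ is a compact convex body whose boundary $M$ is of class $C^\infty$. Let $\nu(z)$ be the outer unit normal. We assume that the Weingarten map $W_z=d\nu_z$ is positive definite at every $z\in M$. The geodesics of $M$ are the curves in $M$ satisfying

$$\gamma''=-\langle W_\gamma\gamma',\gamma'\rangle\,\nu(\gamma). \tag{4.1}$$

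The part of $M$ visible from $x_0$ is

$$M_0=\{z\in M:\ \langle\nu(z),x_0-z\rangle\ge0\}.$$

A point $z\in M$ belongs to $M_0$ exactly when its tangent hyperplane meets $[p,x_0]$. By strict convexity the intersection is then a single point $\pi(z)$. Put

$$\Theta(z)=\exp_z(\pi(z)-z),\qquad z\in M_0 .$$

Thus $\Theta(z)$ is where the free end of the tangent segment $[z,\pi(z)]$ lands when the segment is wound onto $M$ along a geodesic.

**Theorem 4.1.** *Under the assumptions of this section, $\Gamma=\Theta(M_0)$ for every $x_0\notin S$. If (3.5) holds as well, then $\Lambda=\Theta(M_0)$.*

*Proof.* By Theorem 3.7, we only have to prove (i) $\Theta(M_0)\subseteq\Gamma$ and (ii) $\Gamma\subseteq\Theta(M_0)$.

(i) Let $z\in M_0$ and $\ell=\|\pi(z)-z\|$. Take a geodesic $\gamma$ of unit speed with $\gamma(\ell)=z$ and $\ell\gamma'(\ell)=z-\pi(z)$. Its involute $J(s)=\gamma(s)-s\gamma'(s)$ runs from $J(0)=\Theta(z)$ to $J(\ell)=\pi(z)$. The point $J(s)$ lies in the tangent hyperplane at $\gamma(s)$, and by (4.1), $J'(s)$ is a nonnegative multiple of $\nu(\gamma(s))$. Hence $J'(s)\in V(J(s))$. The segment from $x_0$ to $\pi(z)$, followed by $J$ reversed, is a Fejér arc ending at $\Theta(z)$.

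(ii) We choose an extremal arc, derive an adjoint equation for it as in Pontryagin's maximum principle, and conclude that the arc is an involute.

*Step 1: an extremal arc.* By Lemma 2.3(i), the Fejér arcs starting in $[p,x_0]$ can all be parametrized as $1$-Lipschitz maps on one compact interval. Those ending in $S$ then form a compact family, by the Arzelà–Ascoli theorem. In particular, every point of $\Gamma$ is accessible.

Let $y\in\Gamma$. Since $\Theta(p)=p$, we may assume that $y\ne p$. Let $x'$ be the point of $[p,x_0]$ nearest to $p$ from which a Fejér arc leads to $y$. Then $x'\ne p$. Reverse such an arc and parametrize it by length. We obtain $x:[0,T]\to\mathbb R^N$ with

$$x(0)=y,\qquad x(T)=x',\qquad x(t)\notin S\ \text{ for }t>0,$$

whose derivative $v=\dot x$ is almost everywhere a unit vector in $V(x)$.

The support function $h$ of $S$ is smooth away from the origin, and $z=\nabla h(v)$ is the point of $M$ with $\nu(z)=v$. Put $e=z-x$. The condition $v\in V(x)$ becomes

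$$\Phi:=h(v)-\langle v,x\rangle=\langle v,e\rangle\le0 .$$

Fix $s\in(0,T)$. On $[s,T]$ the measurable function $\|e\|$ is bounded and bounded away from zero.

*Step 2: variations.* Let $\mathcal U$ be the set of bounded measurable $b:[s,T]\to\mathbb R^N$ with $\operatorname{ess\,sup}(\Phi+\langle e,b\rangle)<0$. It is convex and contains $-e$. For $b\in\mathcal U$ let $\chi_b$ solve

$$\dot\chi=\frac{\langle v,\chi\rangle}{\|e\|^2}\,e+b,\qquad\chi(s)=0 .$$

We claim that $\chi_b(T)\ne0$. Suppose otherwise, and put

$$x_\varepsilon(t)=x(t)+\varepsilon\chi_b(t)-\varepsilon^2(t-s)\nu(p),\qquad s\le t\le T.$$

Taylor's formula gives, uniformly for almost all $t$,

$$\begin{aligned}h(\dot x_\varepsilon)-\langle\dot x_\varepsilon,x_\varepsilon\rangle&=\Phi+\varepsilon\big(\langle e,\dot\chi_b\rangle-\langle v,\chi_b\rangle\big)+O(\varepsilon^2)\\&=(1-\varepsilon)\Phi+\varepsilon\big(\Phi+\langle e,b\rangle\big)+O(\varepsilon^2).\end{aligned}$$

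This is negative for small $\varepsilon>0$. Joining $x|_{[0,s]}$ to $x_\varepsilon$ and reversing, we get a Fejér arc from $x'-\varepsilon^2(T-s)\nu(p)$ to $y$. This contradicts the choice of $x'$ and proves the claim.

*Step 3: the adjoint equation.* The convex set $\{\chi_b(T):b\in\mathcal U\}\subseteq\mathbb R^N$ misses the origin. So there is a unit vector $\psi_T$ with $\langle\psi_T,\chi_b(T)\rangle\le0$ for all $b\in\mathcal U$. Let $\psi$ solve the linear equation

$$\dot\psi=-\mu v,\qquad\mu=\frac{\langle\psi,e\rangle}{\|e\|^2},\qquad\psi(T)=\psi_T .$$

The function $\psi$ is Lipschitz and never vanishes, and $\frac d{dt}\langle\psi,\chi_b\rangle=\langle\psi,b\rangle$. Therefore

$$\int_s^T\langle\psi,b\rangle\,dt\le0 \tag{4.2}$$

for $b\in\mathcal U$. Replacing $b$ by $b-\varepsilon e$ and letting $\varepsilon\to0$ extends (4.2) to all bounded measurable $b$ with $\Phi+\langle e,b\rangle\le0$.

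We make three choices of $b$. Taking the component of $\psi$ orthogonal to $e$ shows that $\psi=\mu e$ almost everywhere. Taking $b=-e$ where $\mu<0$, and $b=0$ elsewhere, shows that $\mu\ge0$, and hence $\mu>0$. Finally, $b=-\Phi e/\|e\|^2$ shows that $\Phi=0$ almost everywhere.

Thus $\psi\perp v$, and so $\|\psi\|\equiv1$. With $\ell=\|e\|$ we have, almost everywhere,

$$z=x+\ell\psi,\qquad\langle\psi,\nu(z)\rangle=0,\qquad\dot x=\nu(z),\qquad\dot\psi=-\nu(z)/\ell . \tag{4.3}$$

*Step 4: the geodesic.* Let $G$ be the square of the Minkowski functional of $S$ about an interior point. Since $M$ is smooth and has positive curvature, $G$ is strongly convex and $\nabla G$ is Lipschitz. By (4.3), $\ell(t)$ is a zero of

$$\lambda\mapsto\langle\nabla G(x(t)+\lambda\psi(t)),\psi(t)\rangle .$$

This function is strongly increasing in $\lambda$, uniformly in $t$, and it is Lipschitz in $t$ for bounded $\lambda$. After a change on a null set, $\ell$ and $z$ are therefore Lipschitz on $[s,T]$.

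Differentiating the first two relations in (4.3) now gives

$$\dot z=\dot\ell\,\psi,\qquad\dot\ell\,\langle W_z\psi,\psi\rangle=1/\ell .$$

So $\ell$ has a continuous positive derivative and can serve as a parameter. We obtain

$$\frac{dz}{d\ell}=\psi,\qquad\frac{d\psi}{d\ell}=-\langle W_z\psi,\psi\rangle\,\nu(z).$$

Hence $z=\gamma(\ell)$ for a geodesic $\gamma$ of unit speed, and $x=\gamma(\ell)-\ell\gamma'(\ell)$.

The functions $z$ and $\ell$ do not depend on $s$, so this representation holds on $(0,T]$. As $t\to0$, the tangent hyperplane at any cluster point of $z(t)$ contains $y$. Strict convexity forces $z(t)\to y$ and $\ell(t)\to0$, so that $\gamma(0)=y$. At the other end, the tangent hyperplane at $z(T)$ contains $x'$. Thus $z(T)\in M_0$, $\pi(z(T))=x'$ and $y=\Theta(z(T))$. □

**Corollary 4.2.** *Fix $p\in M$, let $x_0=p+d\,\nu(p)$, and let $U$ be the closed unit ball of the tangent space $T_pM$. As $d\to0$, the Hausdorff distance between $\Lambda$ and the ellipsoid*

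$$p+\frac{2\sqrt2}{3}\,d^{3/2}\,W_p^{1/2}(U)$$

*is $O(d^2)$.*

*Proof.* Since $M$ is smooth, $S$ contains a ball through $p$, so (3.5) holds for small $d$. Also $M_0$ shrinks to $p$. Write $W=W_p$, let $\Pi$ be the orthogonal projection onto $T_pM$, and use $u=\Pi(z-p)$ as a coordinate on $M$ near $p$. Then

$$z=p+u-\tfrac12\langle Wu,u\rangle\nu(p)+O(\|u\|^3),\qquad\nu(z)=\nu(p)+Wu+O(\|u\|^2).$$

The tangent hyperplane at $z$ meets the normal line at $p$ at the height

$$\frac{\langle\nu(z),z-p\rangle}{\langle\nu(z),\nu(p)\rangle}=\tfrac12\langle Wu,u\rangle+O(\|u\|^3).$$

In the coordinate $\omega=W^{1/2}u/\sqrt{2d}$, the set $M_0$ therefore lies between two balls about the origin with radii $1\pm O(\sqrt d)$.

Let $g(s)=\exp_z(s(\pi(z)-z))$ for $0\le s\le1$. Then $g'(s)=-u+O(\|u\|^2)$ and $g(s)=p+(1-s)u+O(\|u\|^2)$. By (4.1) and Taylor's formula,

$$\Theta(z)=\pi(z)-\int_0^1(1-s)\langle W_gg',g'\rangle\,\nu(g)\,ds .$$

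Since $\Pi(\pi(z)-p)=0$ and $\Pi\nu(g(s))=(1-s)Wu+O(\|u\|^2)$, this gives

$$\Pi(\Theta(z)-p)=-\tfrac13\langle Wu,u\rangle Wu+O(\|u\|^4)=-\frac{(2d)^{3/2}}3\|\omega\|^2W^{1/2}\omega+O(d^2).$$

The normal component of $\Theta(z)-p$ is $O(d^3)$, because $\Theta(z)$ is a point of $M$ near $p$. As $\omega\mapsto-\|\omega\|^2\omega$ maps $U$ onto itself, the assertion follows from Theorem 4.1. □

The last result is a counterpart of Theorem 3.4. Near a smooth body of positive curvature, the Fejér inequality is again the only restriction, provided that distances are measured around $S$. Both hypotheses below hold when $d$ is small.

**Corollary 4.3.** *Suppose that (3.5) holds and that $\|x_0-z\|$ is less than the injectivity radius of $M$ for every $z\in M_0$. Then*

$$\Lambda=\{y\in M:\ \rho(y,z)\le\rho(x_0,z)\ \ \forall z\in M\}.$$

*Proof.* One inclusion follows from Theorem 3.7 and Lemma 2.2(ii). For the other, let $y\ne p$ belong to the set on the right. The continuous function

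$$x\mapsto\min_{z\in M}\big(\rho(x,z)-\rho(y,z)\big)$$

is negative at $p$ and nonnegative at $x_0$. It therefore vanishes at some $x'\in(p,x_0]$. Let $z$ attain the minimum for $x'$. By the triangle inequality, the first point at which a $\rho$-shortest arc from $x'$ to $z$ meets $M$ attains it too. Replacing $z$ by that point, we have

$$\langle\nu(z),x'-z\rangle\ge0,\qquad\rho(y,z)=\|x'-z\|=:\ell>0 .$$

Then $z\in M_0$, and $\ell\le\|x_0-z\|$ is less than the injectivity radius. So the shortest geodesic $\gamma$ of unit speed from $y=\gamma(0)$ to $z=\gamma(\ell)$ remains shortest slightly beyond $z$. The segment from $x'$ to $z+\varepsilon\gamma'(\ell)$ avoids $\operatorname{int}S$, and its end is at $\rho$-distance $O(\varepsilon^2)$ from $\gamma(\ell+\varepsilon)$. Hence, for small $\varepsilon>0$,

$$\ell+\varepsilon=\rho(y,\gamma(\ell+\varepsilon))\le\rho(x',\gamma(\ell+\varepsilon))\le\|z+\varepsilon\gamma'(\ell)-x'\|+O(\varepsilon^2).$$

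It follows that $\langle z-x',\gamma'(\ell)\rangle\ge\ell$, that is, $x'=z-\ell\gamma'(\ell)$. Thus $x'=\pi(z)$, and $y=\Theta(z)\in\Lambda$. □

**Remark 4.4.** We have not determined $\Lambda$ for sets of positive width when (3.5) fails. Example 3.9 shows that it can then contain points outside $\Gamma$.
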